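# Global Posterior Robustness of Minimum Distance Summaries at Every Contamination Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum distance summaries (MDS) protect a pretrained neural posterior estimator from outliers by changing the summary at which it is evaluated. The existing guarantee, due to Khoo et al. (2026), bounds a derivative of the KL divergence at zero contamination. It needs a smooth decoder and an invertible Hessian, and it leaves global posterior robustness open. We prove finite-sample bounds, both in KL divergence and pointwise in the posterior density, that hold simultaneously for all contamination levels and all contaminants. They require the summary to be identifiable, but need no decoder smoothness, no Hessian condition and no correct specification. With $N$ observations and misspecification $\Delta$, contamination at level $\epsilon$ moves the summary by $O_P(\epsilon+\Delta\min\{1,\sqrt N\epsilon\})$, and we show that this rate is sharp. For continuous data, global posterior robustness follows outside an event of exponentially small probability. For arbitrary data, the rate holds from a single outlier upward. The proofs show that sampling noise alone makes the objective grow quadratically around its global minimizer.

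## 1 Introduction

A neural posterior estimator (NPE) is trained once on simulations and then evaluated at a summary of each new dataset. A few outliers can move this summary a long way. Khoo et al. (2026) address the problem with a decoder, which predicts the distribution of one observation from a summary. At test time they choose the summary whose prediction is closest to the data in maximum mean discrepancy (MMD). This *minimum distance summary* (MDS) is passed to the unchanged NPE.

Their main theorem bounds the derivative, at zero contamination, of the KL divergence between the clean and contaminated MDS posteriors. Three questions remain.

1. How far can a positive amount of contamination move the posterior?
2. Is the posterior *density* stable? Khoo et al. single out this property, global posterior robustness, as a stronger goal.
3. Are smoothness and curvature needed? ReLU decoders are not smooth. Under misspecification, the Hessian of the objective can vanish even for a Gaussian decoder (Proposition 4.4).

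We answer these questions without altering the method. The curvature that an influence function calculation has to assume can instead be proved: with high probability over the clean sample, the empirical objective has global quadratic growth, even when its population version is flat or has many minimizers. This gives KL and density bounds at every contamination level (Theorem 4.1), a version for arbitrary data distributions (Theorem 4.2), and a rate that cannot be improved (Theorem 4.3).

## 2 Background

**Notation.** Let $\mathcal H$ be a separable real Hilbert space and $\phi:\mathcal X\to\mathcal H$ a measurable feature map with $\|\phi\|\le1$. After rescaling, this covers the Gaussian kernel and its random Fourier features (Rahimi and Recht, 2007). For $g\in\mathcal H$, write $g(\mathbf x)=\langle g,\phi(\mathbf x)\rangle$.

| Symbol | Definition |
|---|---|
| $\mu_{\mathbb P}$ | Mean embedding $\int\phi\,d\mathbb P$ |
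| $\mathbb Q$ | Distribution of the clean i.i.d. observations $\mathbf x_{1:N}$ |
| $\hat{\mathbb P}_N$ | Empirical distribution of $\mathbf x_{1:N}$ |
| $\mu(\mathbf s)$ | Decoder mean embedding, for $\mathbf s\in\mathcal S\subseteq\mathbb R^{d_{\mathbf s}}$ |
| $\mathbb P_{\theta\mid\mathbf s}$, $q(\theta\mid\mathbf s)$ | The NPE and its density |

### 2.1 Maximum Mean Discrepancy

The MMD between $\mathbb P$ and $\mathbb P'$ is $\|\mu_{\mathbb P}-\mu_{\mathbb P'}\|$. Since $\|\phi\|\le 1$, we have $|g(\mathbf x)|\le\|g\|$, $\operatorname{Var}_{\mathbb Q}(g)\le\|g\|^2$ and $\mathbb E\|\mu_{\hat{\mathbb P}_N}-\mu_{\mathbb Q}\|^2\le1/N$.

### 2.2 Posterior Robustness

Let $\mathbb P_{\epsilon,\mathbf y}=(1-\epsilon)\mathbb P+\epsilon\delta_{\mathbf y}$, and let $\mathbf s^*(\mathbb P)$ be the summary chosen for a target distribution $\mathbb P$. The conclusion of Khoo et al. (2026, Theorem 4.1) is

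$$\sup_{\mathbf y}\frac{d}{d\epsilon}\mathrm{KL}\big[\mathbb P_{\theta|\mathbf s^*(\mathbb P)},\mathbb P_{\theta|\mathbf s^*(\mathbb P_{\epsilon,\mathbf y})}\big]\Big|_{\epsilon=0}<\infty. \tag{1}$$

*Global posterior robustness* (Ghosh and Basu, 2016; Matsubara et al., 2022; Bharti et al., 2026) concerns the target $\mathbb P=\hat{\mathbb P}_N$. It asks that the posterior influence function $\frac{d}{d\epsilon}q(\theta\mid\mathbf s^*(\mathbb P_{\epsilon,\mathbf y}))|_{\epsilon=0}$ be bounded over both $\theta$ and $\mathbf y$.

## 3 Methodology

### 3.1 Minimum Distance Summaries

Following Khoo et al. (2026), an MDS of $\mathbb P$ is any

$$\mathbf s^*(\mathbb P)\in\arg\min_{\mathbf s\in\mathcal S}\|\mu(\mathbf s)-\mu_{\mathbb P}\|.$$

Like them, we assume that minimizers exist. Our upper bounds apply to every choice of minimizers. The decoder $\mu:\mathcal S\to\mathcal H$ and the NPE may be exact or learned, and may depend on $N$. They are fixed before the data are drawn.

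### 3.2 Contamination and Misspecification

Call a distribution $\tilde{\mathbb P}$ an *$\epsilon$-contamination* if $\mathrm{MMD}(\tilde{\mathbb P},\hat{\mathbb P}_N)\le2\epsilon$. It may be chosen after seeing the clean data. This includes every Huber mixture $(1-\epsilon)\hat{\mathbb P}_N+\epsilon\mathbb H$ and every replacement of at most $\epsilon N$ observations. For Lipschitz $\phi$, it also includes small displacements of all the observations.

We measure misspecification by $\Delta$ and define the rate $r_N$:

$$\Delta=\inf_{\mathbf s\in\mathcal S}\|\mu(\mathbf s)-\mu_{\mathbb Q}\|,\qquad r_N(\epsilon)=\epsilon+\Delta\min\{1,\sqrt N\epsilon\}.$$

Throughout, $\hat{\mathbf s}$ is an MDS of $\hat{\mathbb P}_N$, $\tilde{\mathbf s}$ is an MDS of $\tilde{\mathbb P}$, and $F(\mathbf s)=\frac12\|\mu(\mathbf s)-\mu_{\hat{\mathbb P}_N}\|^2$.

## 4 Theory

### 4.1 Global Robustness

Appendix A.1 lists four assumptions. The first two say that distinct summaries decode differently, in a way visible under $\mathbb Q$ (constants $\beta$ and $\sigma$). The third is a continuity condition on the NPE (constants $L_1$ and $L_2$). The fourth holds for Gaussian or Fourier features whenever $\mathbb Q$ has a continuous density.

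**Theorem 4.1.** *Under Assumptions 1–4 there are $C,c>0$, depending only on $(\phi,\mathbb Q,\sigma)$, with the following property. Let $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta-2e^{-cN}$, simultaneously for all $\epsilon\in[0,1]$ and all $\epsilon$-contaminations,*

$$\|\tilde{\mathbf s}-\hat{\mathbf s}\|\le C\beta\,r_N(\epsilon)/\delta, \tag{2}$$

$$\mathrm{KL}[\mathbb P_{\theta|\hat{\mathbf s}},\mathbb P_{\theta|\tilde{\mathbf s}}]\le L_1\big(C\beta\,r_N(\epsilon)/\delta\big)^2, \tag{3}$$

$$\sup_\theta|q(\theta\mid\tilde{\mathbf s})-q(\theta\mid\hat{\mathbf s})|\le L_2C\beta\,r_N(\epsilon)/\delta. \tag{4}$$

*In particular, with probability at least $1-2e^{-cN}$,*

$$\sup_{\theta,\mathbf y}\ \sup_{0<\epsilon\le1}\ \frac1\epsilon\Big|q\big(\theta\mid\mathbf s^*((\hat{\mathbb P}_N)_{\epsilon,\mathbf y})\big)-q(\theta\mid\hat{\mathbf s})\Big|<\infty. \tag{5}$$

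*Proof.* Given in Appendix A.3. ∎

**Proof Sketch.** Up to a term free of $\mathbf s$, the optimal value of $-F$ is a convex function $U$ of the empirical embedding. Let the observations evolve by a Markov process that preserves $\mathbb Q$, so that $\mathbb EU$ stays constant. If a distant summary were almost tied with $\hat{\mathbf s}$, the noise would often make it the winner, and the conditional mean of $U$ would rise quickly. The maximal ergodic theorem rules this out at all time scales at once, except with probability $\delta$. The outcome is

$$F(\mathbf s)-F(\hat{\mathbf s})\ge\frac{c'\delta}{1+\sqrt N\Delta}\,\|\mu(\mathbf s)-\mu(\hat{\mathbf s})\|^2\qquad\text{for all }\mathbf s\in\mathcal S, \tag{6}$$

with $c'=c'(\phi,\mathbb Q,\sigma)>0$. Contamination changes the left side by at most $2\epsilon\|\mu(\mathbf s)-\mu(\hat{\mathbf s})\|$, which limits how far the minimizer can move.

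By (3), the derivative in (1) at the observed target is zero, and the divergence is at most quadratic in $\epsilon$ on all of $[0,1]$. Statement (5) bounds every difference quotient, so it bounds the posterior influence function wherever that derivative exists. The derivative does exist if $\hat{\mathbf s}$ is interior, $\mu$ is $C^2$ near $\hat{\mathbf s}$ and $q$ is differentiable in $\mathbf s$. Indeed, (6) and Assumption 1 make the Hessian of $F$ positive definite, and (2) lets us apply the implicit function theorem.

### 4.2 Arbitrary Data Distributions

Many simulators produce counts, for which Assumption 4 fails. That assumption is unnecessary once the contamination has the weight of one observation.

**Theorem 4.2.** *Let $\mathbb Q$ and $\mu$ be arbitrary, $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\epsilon\in[1/N,1]$ and all $\epsilon$-contaminations, $g=\mu(\tilde{\mathbf s})-\mu(\hat{\mathbf s})$ satisfies*

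$$\operatorname{Var}_{\mathbb Q}(g)\le 9000\,\frac{r_N(\epsilon)}{\delta}\,\|g\|. \tag{7}$$

*Hence, under Assumptions 1–3, the bounds (2)–(4) hold on this event for these $\epsilon$, with $C=9000/\sigma^2$.*

*Proof.* Given in Appendix A.4. ∎

**Proof Sketch.** We use the same argument with a process that redraws observations from $\mathbb Q$. Its jumps have size $O(1/N)$ in the embedding, which accounts for the lower limit on $\epsilon$.

Suppose that $\beta$ and $\sigma$ do not depend on $N$ and that $L_1=O(N)$, as for a Gaussian posterior of width $N^{-1/2}$. Then replacing any $m\geq1$ observations changes the posterior by

$$\mathrm{KL}=O_P\Big(\frac{m^2}{N}+\Delta^2\min\{m^2,N\}\Big). \tag{8}$$

If $\Delta=O(N^{-1/2})$, any $o(\sqrt N)$ outliers have vanishing effect. For any bounded $\Delta$, the effect of one outlier stays bounded in probability, although the posterior is concentrating.

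### 4.3 Sharpness

**Theorem 4.3.** *There are examples with the following properties. Each has $\beta=1$ and $\mathrm{KL}[\mathbb P_{\theta|\mathbf s},\mathbb P_{\theta|\mathbf t}]=L_1\|\mathbf s-\mathbf t\|^2$, and uses contamination by one point mass.*

*(i) Rate. For every $N\ge 1$ and $\Delta\in[0,1]$, Assumptions 1–4 hold with $\sigma^2=1/2$. With probability at least $3/4$, each $\epsilon\in(0,1]$ admits an $\epsilon$-contamination with $\|\tilde{\mathbf s}-\hat{\mathbf s}\|\ge r_N(\epsilon)/4$.*

*(ii) Dependence on $\sigma$ and $\delta$. Let $K\ge1$ be an integer, $0<\delta\le1/20$, $N\ge N_0(K,\delta)$ and $0\le\Delta\le1/(2\sqrt K)$. Assumptions 1–3 hold with $\sigma^2=1/K$. For some $\epsilon\in[1/N,1]$, with probability greater than $\delta$, an $\epsilon$-contamination gives $\|\tilde{\mathbf s}-\hat{\mathbf s}\|\ge r_N(\epsilon)/(20\sigma^2\delta)$.*

*(iii) Need for Assumption 4. Assumptions 1–3 hold, but (5) fails with probability $1-2^{1-N}$.*

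*Proof.* Given in Appendix A.5. ∎

Our theorems concern the empirical target, which is the one the algorithm uses. They cannot be extended to every fixed target.

**Proposition 4.4.** *There is an example satisfying Assumptions 1–4, and all ten robustness assumptions printed in Khoo et al. (2026), in which contaminating the fixed target $\mathbb Q$ produces a KL divergence of order $\epsilon^{2/3}$. Thus (1) fails at $\mathbb P=\mathbb Q$.*

*Proof.* Given in Appendix A.6. ∎

The printed non-singularity condition averages the Hessian over the decoder distribution, whereas the influence function involves its average over the target. The two agree for a correctly specified target. Theorem 4.1 assumes nothing about the second Hessian, and it applies to samples from this very example.

## 5 Related Works

Khoo et al. (2026) combine the influence function of Briol et al. (2019) with the posterior stability theory of Sprungk (2020). Bharti et al. (2026) prove global robustness for a different amortized method, a generalized posterior based on score matching.

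The closest finite-sample results are the oracle inequalities of Chérief-Abdellatif and Alquier (2022). Their argument bounds the distance of each fit from the truth, which gives $\|\mu(\tilde{\mathbf s})-\mu(\hat{\mathbf s})\|=O_P(\Delta+N^{-1/2}+\epsilon)$. This is our rate when $\epsilon\ge N^{-1/2}$, and we claim no novelty for the upper bound in that range. It does not vanish with $\epsilon$, so it cannot give (5). For one outlier it gives $\mathrm{KL}=O_P(1+N\Delta^2)$, which is $N$ times larger than (8).

Caponnetto and Rakhlin (2006) show that almost-minimizers of empirical risk over a Donsker class, at tolerance $o(N^{-1/2})$, have vanishing diameter. They obtain a power rate under entropy and strong approximation conditions. The idea that sampling noise breaks near-ties is theirs, building on the Gaussian uniqueness lemma of Kim and Pollard (1990). Ota (2026) gives sharp bounds for near-maximizers of Gaussian processes, and Kur et al. (2023) treat convex regression classes. Suggala and Netrapalli (2020) stabilize non-convex minimizers by adding a random linear term. Inequality (6) holds for the non-Gaussian empirical objective itself, down to zero tolerance and without added noise. Recent stability analyses such as Raginsky and Recht (2026) take quadratic growth as a hypothesis.

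The convex function in our proof is the one used by Asplund (1973) to show that Euclidean metric projections are differentiable almost everywhere.

## 6 Examples

### 6.1 Gaussian Model

Take $\theta\sim\mathcal N(0,I)$, $\mathbf x_i\mid\theta\sim\mathcal N(\theta,I)$, the sample mean as summary, and a Gaussian kernel. Search over a compact convex $\mathcal S$. The exact decoder is $\mathcal N(\mathbf s,(1-\frac1N)I)$ and the exact posterior is $\mathcal N(\frac{N}{N+1}\mathbf s,\frac1{N+1}I)$, so we may take $L_1=N/2$.

For any $\mathbb Q$ with a continuous density, Lemma B.1 gives $\beta$ and $\sigma$ independent of $N\ge2$. Hence (8) holds. If $\mathbb Q=\mathcal N(\theta_0,I)$ with $\theta_0\in\mathcal S$, then $\Delta=O(1/N)$ and $\mathrm{KL}=O_P(m^2/N)$.

### 6.2 Neural Decoders

Take random Fourier features, a ReLU decoder that is injective on a polytope $\mathcal S$, and a Gaussian mixture density network with Lipschitz outputs as the NPE. By Lemmas B.1 and B.2, Theorem 4.1 applies to every $\mathbb Q$ with a continuous density, however well or badly the networks were trained.

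## 7 Conclusion

Under identifiability and continuity conditions, MDS posteriors are globally robust on all but an exponentially unlikely set of continuous datasets. Their worst-case sensitivity at contamination level $\epsilon$ is governed by $r_N(\epsilon)$. Neither conclusion needs a smooth decoder or a curvature assumption.

**Limitations.** We analyze global minimizers, and do not cover local optimization or the optional misspecification test of Khoo et al. Our identifiability assumptions range over pairs of summaries, whereas their condition is local. The constants are not optimized, and those of Theorem 4.1 come from a compactness argument. As in (1), the comparison is with the clean MDS posterior, so calibration is a separate question.

**Future Works.** It would be useful to treat dependent observations, and to find kernels that make $\beta/\sigma^2$ small.

## Appendix A: Assumptions and Proofs

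### A.1 Assumptions

The first three conditions are required for all $\mathbf s,\mathbf t\in\mathcal S$, with finite positive constants.

1. $\|\mathbf s-\mathbf t\|\le\beta\|\mu(\mathbf s)-\mu(\mathbf t)\|$.
2. $\operatorname{Var}_{\mathbb Q}\big(\mu(\mathbf s)-\mu(\mathbf t)\big)\ge\sigma^2\|\mu(\mathbf s)-\mu(\mathbf t)\|^2$.
3. $\mathrm{KL}[\mathbb P_{\theta|\mathbf s},\mathbb P_{\theta|\mathbf t}]\le L_1\|\mathbf s-\mathbf t\|^2$ and $\sup_\theta|q(\theta\mid\mathbf s)-q(\theta\mid\mathbf t)|\le L_2\|\mathbf s-\mathbf t\|$.
4. $\mathcal X=\mathbb R^d$, $\phi$ is $C^2$, and $\mathbf x\mapsto g(\mathbf x)$ is real analytic for every $g\in\mathcal H$. On some cube, $\mathbb Q$ dominates a positive multiple of Lebesgue measure.

*Remark.* Appendix B gives sufficient conditions. Assumption 3 is used only to pass from (2) to (3) and (4). A modulus of continuity of the NPE in any other divergence transfers in the same way.

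### A.2 Maximal Inequality and Gap Lemmas

Let $\mathbb D$ be the set of positive dyadic rationals, and put

$$\tau=\frac2{\sqrt{N\delta}},\qquad\Gamma=\frac{1+\sqrt N\Delta}{\delta},\qquad\Lambda=\frac\Gamma N.$$

Then $\Gamma\ge1$ and $\Delta+\tau\le2\sqrt N\Lambda$. For $\epsilon\le N^{-1/2}$ we have $\Gamma\epsilon=r_N(\epsilon)/\delta$.

We use Hopf's maximal ergodic theorem (see Garsia, 1965). If a Markov kernel $P$ preserves a probability measure and $f$ is integrable, then the integral of $f$ over $\{\sup_{k\ge1}\sum_{j<k}P^jf>0\}$ is nonnegative.

**Lemma A.1.** *Let $(P_t)$ be a semigroup of Markov kernels preserving a probability measure. Let $U$ be real valued and $\xi$ be $\mathcal H$-valued, both bounded and measurable. For $\lambda>0$,*

$$\Pr\Big(\sup_{t\in\mathbb D}\frac{P_tU-U}{t}>\lambda\Big)\le\sup_{h>0}\frac{\mathbb E(P_hU-U)^+}{h\lambda},$$

$$\Pr\Big(\sup_{t\in\mathbb D}\frac{\|P_t\xi-\xi\|}{t}>\lambda\Big)\le\sup_{h>0}\frac{\mathbb E\|P_h\xi-\xi\|^2}{h^2\lambda^2}.$$

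*Proof.* Hopf's theorem applied to $f-\lambda$ gives

$$\Pr\Big(\sup_k \frac1k\sum_{j<k}P_h^jf>\lambda\Big)\le\frac{\mathbb Ef^+}{\lambda}.$$

For $f=(P_hU-U)/h$, the average equals $(P_{kh}U-U)/(kh)$. For $f=\|P_h\xi-\xi\|^2/h^2$, it is at least $\|P_{kh}\xi-\xi\|^2/(kh)^2$ by Jensen's inequality, and we use the threshold $\lambda^2$. Take $h=2^{-n}$. The grids $\{kh:k\ge1\}$ increase to $\mathbb D$, which proves both claims. ∎

Now suppose that $\mathbf x_i=\mathbf x(e_i)$, where the $e_i$ are i.i.d. with law $\nu$, and write $\psi(e)=\phi(\mathbf x(e))$. Let $(R_t)$ be a Markov semigroup preserving $\nu$ such that

$$\int\|R_t\psi-\psi\|^2d\nu\le t^2\qquad\text{for all }t>0. \tag{9}$$

Given $e_{1:N}$, draw $e_{i,t}\sim R_t(e_i,\cdot)$ independently, and let $\mathbb E'$ denote expectation over these draws. Define

$$Z_t=\frac1N\sum_{i=1}^N\big(\psi(e_{i,t})-R_t\psi(e_i)\big).$$

**Lemma A.2.** *On an event of probability at least $1-\delta$, the following holds for every MDS $\hat{\mathbf s}$ and every $\mathbf s\in\mathcal S$. Put $g=\mu(\mathbf s)-\mu(\hat{\mathbf s})$ and $G=F(\mathbf s)-F(\hat{\mathbf s})$. Then either*

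*(a) $G\ge\|g\|^2/4$, or*

*(b) $\|g\|\le8\sqrt N\Lambda$, and $G\ge\frac12\mathbb E'|\langle Z_t,g\rangle|-28\Lambda t$ for all $t\in\mathbb D$.*

*Proof.* **Part 1: a convex function.** Let $A=\mu(\mathcal S)-\mu_{\mathbb Q}$ and $\xi=\mu_{\hat{\mathbb P}_N}-\mu_{\mathbb Q}$, so that $\operatorname{dist}(0,A)=\Delta$. Define

$$\ell_a(z)=\langle z,a\rangle-\tfrac12\|a\|^2,\qquad u(z)=\sup_{a\in A}\ell_a(z)=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,A)^2.$$

The function $u$ is convex and continuous, and $U=u(\xi)$ is bounded. A maximizing sequence $(a_n)$ at $z$ satisfies

$$\limsup_n\|a_n\|\le\|z\|+\operatorname{dist}(z,A)\le\Delta+2\|z\|.$$

Evaluating $\ell_{a_n}$ at another point $z'$ therefore gives

$$u(z')\ge u(z)-\|z'-z\|(\Delta+2\|z\|). \tag{10}$$

**Part 2: the event.** Let $P_t=R_t^{\otimes N}$. The vector $P_h\xi-\xi$ is an average of i.i.d. terms, which are centered because $\nu$ is invariant. By (9), $\mathbb E\|P_h\xi-\xi\|^2\le h^2/N$. Jensen's inequality and (10) give

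$$P_hU-U\ge-\|P_h\xi-\xi\|(\Delta+2\|\xi\|).$$

Invariance also gives $\mathbb E(P_hU-U)=0$. Hence, by Cauchy–Schwarz,

$$\mathbb E(P_hU-U)^+=\mathbb E(P_hU-U)^-\le\frac h{\sqrt N}\Big(\Delta+\frac2{\sqrt N}\Big)\le2h\delta\Lambda.$$

By Markov's inequality and Lemma A.1, the three statements

$$\|\xi\|\le\tau,\qquad\sup_{t\in\mathbb D}\frac{\|P_t\xi-\xi\|}t\le\tau,\qquad\sup_{t\in\mathbb D}\frac{P_tU-U}t\le4\Lambda$$

fail with probabilities at most $\delta/4$, $\delta/4$ and $\delta/2$. Fix $e_{1:N}$ for which all three hold. This event does not depend on $\mathbf s$ or $\hat{\mathbf s}$.

**Part 3: distant summaries.** Put $a=\mu(\hat{\mathbf s})-\mu_{\mathbb Q}$ and $b=a+g$. Since $a$ is a nearest point of $A$ to $\xi$, we have $\|a-\xi\|\le\Delta+\tau$. If $\|g\|\ge4(\Delta+\tau)$, then

$$G=\tfrac12\|g\|^2+\langle g,a-\xi\rangle\ge\|g\|^2/4,$$

which is (a).

**Part 4: nearby summaries.** Otherwise $\|g\|<4(\Delta+\tau)\le8\sqrt N\Lambda$, and both $\|a\|$ and $\|b\|$ are at most $5\Delta+6\tau$. Note that $\tau(5\Delta+6\tau)\le24\Lambda$.

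After time $t$ the centered embedding is $P_t\xi+Z_t$. Since $\ell_a(\xi)=U$, $\ell_b(\xi)=U-G$ and $G\ge0$, the bound $u\ge\max\{\ell_a,\ell_b\}$ gives

$$u(P_t\xi+Z_t)\ge U-G-24\Lambda t+\max\{\langle Z_t,a\rangle,\langle Z_t,b\rangle\}.$$

As $\mathbb E'Z_t=0$, the maximum has expectation $\frac12\mathbb E'|\langle Z_t,g\rangle|$. The left side has expectation $P_tU\le U+4\Lambda t$. Rearranging proves (b). ∎

**Lemma A.3.** *Take $\mathbf s=\tilde{\mathbf s}$, an MDS of an $\epsilon$-contamination. Then $G\le2\epsilon\|g\|$. If $\epsilon\ge N^{-1/2}$, then $\|g\|\le8r_N(\epsilon)/\delta$ on the event of Lemma A.2.*

*Proof.* Optimality of $\tilde{\mathbf s}$ gives

$$0\ge\tfrac12\|\mu(\tilde{\mathbf s})-\mu_{\tilde{\mathbb P}}\|^2-\tfrac12\|\mu(\hat{\mathbf s})-\mu_{\tilde{\mathbb P}}\|^2=G-\langle g,\mu_{\tilde{\mathbb P}}-\mu_{\hat{\mathbb P}_N}\rangle,$$

which proves the first claim. In case (a) it follows that $\|g\|\le8\epsilon$. In case (b), $\|g\|\le8(N^{-1/2}+\Delta)/\delta$. For $\epsilon\ge N^{-1/2}$, both bounds are at most $8(\epsilon+\Delta)/\delta=8r_N(\epsilon)/\delta$. ∎

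### A.3 Proof of Theorem 4.1 (Global Robustness)

**Part 1: a diffusion preserving $\mathbb Q$.** Write the cube of Assumption 4 as $\mathbf x_0+[-3\rho,3\rho]^d$. Let $w$ be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^{3d}$, and define

$$T(w)_j=x_{0,j}+\rho(\cos w_{j1}+\cos w_{j2}+\cos w_{j3}),\qquad 1\le j\le d.$$

The density of $\cos w_{j1}$ lies in $L^{3/2}$. By Young's inequality, its twofold convolution lies in $L^3$ and its threefold convolution is bounded. Thus $T(w)$ has a bounded density supported on the cube. Consequently

$$\mathbb Q=p\,\mathrm{Law}(T(w))+(1-p)\mathbb Q'$$

for some $p\in(0,1)$ and some distribution $\mathbb Q'$.

Take $e=(w,\iota,\mathbf x')$ with independent components, where $\iota\sim\mathrm{Bernoulli}(p)$ and $\mathbf x'\sim\mathbb Q'$. Set $\mathbf x(e)=T(w)$ if $\iota=1$, and $\mathbf x(e)=\mathbf x'$ otherwise. Then $\mathbf x(e)\sim\mathbb Q$, so we may realize the sample in this way.

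Let $R_t$ replace $w$ by $w+\gamma\sqrt t\,\zeta$, where $\zeta\sim\mathcal N(0,I_{3d})$, and leave $(\iota,\mathbf x')$ fixed. This semigroup preserves the law of $e$. As $\phi\circ T$ is periodic and $C^2$, Taylor's theorem gives

$$\psi(e_t)-\psi(e)=\sqrt t\,J(e)\zeta+\varrho,\qquad J(e)=\iota\gamma D(\phi\circ T)(w),\qquad\|\varrho\|\le C_0\gamma^2t\|\zeta\|^2,$$

with $C_0$ independent of $e$ and $t$. Choose $\gamma>0$ small enough that $\mathbb E'\|\varrho\|^2\le t^2$. Since $R_t\psi-\psi=\mathbb E'\varrho$, condition (9) holds.

**Part 2: a lower bound on the noise.** Define operators on $\mathcal H$ by

$$V=\mathbb E\,J(e)J(e)^*,\qquad\hat V=\frac1N\sum_iJ(e_i)J(e_i)^*.$$

Both $V$ and the covariance operator of $\phi$ under $\mathbb Q$ have finite trace. Their quadratic forms are therefore weakly continuous on the unit ball, and

$$\mathcal W=\{g:\|g\|\le1,\ \operatorname{Var}_{\mathbb Q}(g)\ge\sigma^2\}$$

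is weakly compact.

If $\langle g,Vg\rangle=0$, then $g\circ T$ has zero gradient, so $g$ is constant on the cube. By analyticity it is constant everywhere, and so $g\notin\mathcal W$. Hence $\langle g,Vg\rangle\ge2c_1$ on $\mathcal W$ for some $c_1=c_1(\phi,\mathbb Q,\sigma)\in(0,1]$.

Independent centered Hilbert-valued variables with $\|Y_i\|\le B$ satisfy $\Pr(\|\sum_{i\le N}Y_i\|\ge r)\le2e^{-r^2/(2NB^2)}$ (Pinelis, 1994, Theorem 3.5). We apply this in Hilbert–Schmidt norm, in which $JJ^*$ is bounded. It gives $\|\hat V-V\|\le c_1$ with probability at least $1-2e^{-cN}$, where $c=c(\phi,\mathbb Q,\sigma)>0$.

By Assumption 2, every normalized nonzero difference $\mu(\mathbf s)-\mu(\mathbf t)$ lies in $\mathcal W$. On this event, therefore,

$$\langle g,\hat Vg\rangle\ge c_1\|g\|^2\qquad\text{for all }g=\mu(\mathbf s)-\mu(\mathbf t). \tag{11}$$

**Part 3: quadratic growth.** Intersect this event with that of Lemma A.2, and consider case (b). We have

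$$N\langle Z_t,g\rangle=\sqrt t\sum_i\langle J(e_i)\zeta_i,g\rangle+\sum_i\langle\varrho_i-\mathbb E'\varrho_i,g\rangle.$$

Under $\mathbb E'$, the first term is centered Gaussian with variance $tN\langle g,\hat Vg\rangle$. Its mean absolute value is at least half its standard deviation. By independence, the second term has $L^2$ norm at most $t\sqrt N\|g\|\le8N\Lambda t$. Thus

$$G\ge\tfrac14\sqrt{t\langle g,\hat Vg\rangle/N}-32\Lambda t\qquad\text{for all }t\in\mathbb D.$$

The supremum of the right side is $\langle g,\hat Vg\rangle/(2048\Gamma)$. With (11), this proves (6) for $c'=c_1/2048$. In case (a), inequality (6) holds because $\Gamma\ge1$.

**Part 4: conclusion.** Take $\mathbf s=\tilde{\mathbf s}$. For $\epsilon\le N^{-1/2}$, inequality (6) and Lemma A.3 give

$$\|g\|\le\frac{2\Gamma\epsilon}{c'}=\frac{2r_N(\epsilon)}{c'\delta}.$$

For larger $\epsilon$, Lemma A.3 gives $\|g\|\le8r_N(\epsilon)/\delta$. Assumption 1 now yields (2) with $C=2/c'\geq 8$, and Assumption 3 yields (3) and (4).

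Finally, $r_N(\epsilon)\le(1+\sqrt N\Delta)\epsilon$, so (5) holds on the event constructed for any $\delta$. The union of these events over $\delta=1/2,1/3,\ldots$ has probability at least $1-2e^{-cN}$. ∎

### A.4 Proof of Theorem 4.2 (Arbitrary Data Distributions)

**Part 1: resampling.** Take $e_i=\mathbf x_i$ and $R_t(\mathbf x,\cdot)=e^{-t}\delta_{\mathbf x}+(1-e^{-t})\mathbb Q$. Then $R_t\phi-\phi=(1-e^{-t})(\mu_{\mathbb Q}-\phi)$, so (9) holds. Work on the event of Lemma A.2, fix $\mathbf s$, and put $v=\operatorname{Var}_{\mathbb Q}(g)$.

Under $\mathbb E'$, the variable $W=N\langle Z_t,g\rangle$ is a sum of $N$ independent centered terms bounded by $B=2\|g\|$. Each term has variance at least $(1-e^{-t})v$, because $R_t(\mathbf x,\cdot)\ge(1-e^{-t})\mathbb Q$. So $v_t:=\mathbb E'W^2\ge Ntv/2$ for $t\le1$.

Expanding the fourth power gives $\mathbb E'W^4\le3v_t^2+B^2v_t$. If $v_t>B^2$, Hölder's inequality yields

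$$\mathbb E'|W|\ge\frac{v_t^{3/2}}{(\mathbb E'W^4)^{1/2}}\ge\frac{\sqrt{v_t}}2.$$

Hence $\mathbb E'|W|\ge(\sqrt{v_t}-B)/2$ in all cases.

**Part 2: growth.** In case (b) we obtain

$$G\ge\sqrt{\frac{tv}{32N}}-28\Lambda t-\frac{\|g\|}{2N}$$

for dyadic $t\le1$, and by continuity for all $t\in[0,1]$. Choose $\sqrt t=\sqrt{v/(32N)}/(56\Lambda)$. This is less than $1$ because $\sqrt v\le\|g\|\le8\sqrt N\Lambda$. It gives

$$G\ge\frac{v}{3584\,\Gamma}-\frac{\|g\|}{2N}. \tag{12}$$

In case (a), inequality (12) holds because $v\le\|g\|^2$ and $\Gamma\ge 1$.

**Part 3: conclusion.** Take $\mathbf s=\tilde{\mathbf s}$. For $1/N\le\epsilon\le N^{-1/2}$, inequality (12) and Lemma A.3 give

$$v\le3584\,\Gamma\Big(2\epsilon+\frac1{2N}\Big)\|g\|\le8960\,\frac{r_N(\epsilon)}\delta\|g\|.$$

For larger $\epsilon$, Lemma A.3 gives $v\le\|g\|^2\le8r_N(\epsilon)\|g\|/\delta$. This proves (7). Assumption 2 turns (7) into $\|g\|\le9000\,r_N(\epsilon)/(\sigma^2\delta)$, and Assumptions 1 and 3 give the remaining claims. ∎

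### A.5 Proof of Theorem 4.3 (Sharpness)

In each example $\mathcal H$ is Euclidean, $\mu_{\mathbb Q}=0$, $\mu(\mathbf s)=\mathbf s$ and $\mathbb P_{\theta|\mathbf s}=\mathcal N(\mathbf s,I/(2L_1))$. The set $\mathcal S$ lies in the convex hull of $\phi(\mathcal X)$, so each $\mu(\mathbf s)$ is the embedding of a distribution. Write $z=\mu_{\hat{\mathbb P}_N}$ and $z'=(1-\epsilon)z+\epsilon\phi(\mathbf y)$.

**Part (i).** Let $\phi(x)=(\cos x,\sin x)$, let $\mathbb Q$ be uniform on $[0,2\pi]$, and let $\mathcal S=\{\Delta\le\|\mathbf s\|\le1\}$. The covariance of $\phi$ is $I/2$. With probability at least $3/4$, we have $0<\|z\|\le2/\sqrt N$.

Choose $\phi(\mathbf y)\perp z$. Then $\hat{\mathbf s}$ is parallel to $z$, and $\tilde{\mathbf s}=\max\{1,\Delta/\|z'\|\}z'$. Therefore

$$\|\tilde{\mathbf s}-\hat{\mathbf s}\|\ge\langle\tilde{\mathbf s},\phi(\mathbf y)\rangle\ge\max\Big\{\epsilon,\frac{\Delta\epsilon}{2N^{-1/2}+\epsilon}\Big\}\ge\max\Big\{\epsilon,\frac\Delta3\min\{1,\sqrt N\epsilon\}\Big\}\ge\frac{r_N(\epsilon)}4.$$

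**Part (ii).** Let $\mathcal X$ consist of the $2K$ signed standard basis vectors of $\mathbb R^K$. Take $\mathbb Q$ uniform and $\phi(\mathbf x)=\mathbf x$, which has covariance $I/K$. Put $\kappa=(NK)^{-1/2}$ and

$$\mathcal S=\big\{-\Delta/\sqrt K,\ \Delta/\sqrt K+2\kappa\big\}^K.$$

This set is at distance $\Delta$ from $0$, and it lies in the $\ell_1$ unit ball once $N\ge16K$. The $j$th coordinate of the MDS switches when $z_j$ crosses $\kappa$.

Let $\eta=20\delta/K\le1$. A standard normal variable lies in $(1-\eta,1+\eta)$ with probability at least $\eta/10$. Since $z/\kappa$ converges in law to $\mathcal N(0,I_K)$, the probability that $|z_j-\kappa|<\eta\kappa$ for some $j$ has a limit of at least $1-e^{-2\delta}>\delta$.

Take $\epsilon=2\eta\kappa$, which lies in $[1/N,1]$ for large $N$. On the event just described, $|z_j|\le2\kappa\le1/2$. Taking $\mathbf y$ to be the $j$th basis vector or its negative thus moves $z_j$ by at least $\epsilon/2=\eta\kappa$ in the corresponding direction. One of these two choices switches the $j$th coordinate, and then

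$$\|\tilde{\mathbf s}-\hat{\mathbf s}\|\ge2\kappa(1+\sqrt N\Delta)\ge\frac{r_N(\epsilon)}\eta=\frac{r_N(\epsilon)}{20\sigma^2\delta}.$$

**Part (iii).** Use the same data with $K=1$, and let $\mathcal S=\{-1+(2j-1)/N:1\le j\le N\}$. Unless all observations agree, $z$ lies midway between two points of $\mathcal S$ that are $2/N$ apart. Arbitrarily small contamination makes either of them the unique MDS, so the supremum in (5) is infinite. If all observations agree, small contamination leaves the MDS unchanged and (5) holds. ∎

### A.6 Proof of Proposition 4.4

Take $\mathcal S=[-1,1]$, the decoder $\mathcal N(s,1)$, the kernel $e^{-(x-y)^2/2}$ and

$$\mathbb Q=\tfrac12\mathcal N(-\sqrt3,1)+\tfrac12\mathcal N(\sqrt3,1).$$

Use the prior $\mathcal N(0,1)$ and the negative log-likelihood $\Phi_s(\theta)=(\theta-s)^2/2$, so that $\mathbb P_{\theta|s}=\mathcal N(s/2,1/2)$. Our assumptions hold by Appendix B.

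The first nine assumptions of Khoo et al. also hold. Indeed, $\Phi_s$ has essential infimum zero, $|\partial_s\Phi_s|\le1+|\theta|$, $\mathcal S$ is convex and the kernel is bounded. The decoder density is smooth in $s$, and its derivative has an integrable envelope over $\mathcal S$. Their tenth assumption asks that the average of $\partial_s^2\|\phi(y)-\mu(s)\|^2$ over $y\sim\mathcal N(s,1)$ be nonzero at the MDS. This average equals $2\|\mu'(s)\|^2>0$.

The norm $\|\mu(s)\|$ is constant. With contamination at $y=1$, an MDS $s_\epsilon$ therefore maximizes $(1-\epsilon)h_0+\epsilon h_1$, where

$$h_0(s)=(3e)^{-1/2}e^{-s^2/6}\cosh(s/\sqrt3),\qquad h_1(s)=2^{-1/2}e^{-(s-1)^2/4}.$$

Since $\cosh x<e^{x^2/2}$ for $x\ne0$, the unique maximizer of $h_0$ is $0$. Hence $s_\epsilon\to0$ as $\epsilon\to0$.

The expansion $e^{-x^2/2}\cosh x=1-x^4/12+O(x^6)$ gives $h_0'(s)\sim-c_2s^3$ for some $c_2>0$, while $h_1'(0)>0$. The first-order condition then forces $s_\epsilon\asymp\epsilon^{1/3}$. The KL divergence is $s_\epsilon^2/4\asymp\epsilon^{2/3}$. ∎

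## Appendix B: Verifying the Assumptions

Call $\mathbb Q$ *nondegenerate* if $\operatorname{Var}_{\mathbb Q}(g)>0$ for every nonzero $g\in\mathcal H$.

**Lemma B.1.**

*(a) Let $\phi$ be the canonical feature map of a Gaussian kernel, or let $\phi_j(\mathbf x)=K^{-1/2}\cos(\omega_j^\top\mathbf x+b_j)$ for $1\le j\le K$, with nonzero frequencies that are distinct up to sign. If $\mathbb Q$ has a continuous density, then Assumption 4 holds and $\mathbb Q$ is nondegenerate.*

*(b) Let $\mathbb Q$ be nondegenerate and $\mathcal S$ compact and convex. If $\mu$ is $C^1$ and injective, with injective derivative, then Assumptions 1–2 hold. The constants are uniform over a compact family of such decoders whose derivatives are jointly continuous.*

*(c) Let $\mathbb Q$ be nondegenerate, $\mathcal H=\mathbb R^K$ and $\mathcal S$ a polytope. If $\mu$ is continuous, injective and affine on each of finitely many polyhedral pieces, then Assumptions 1–2 hold.*

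*Proof.* (a) A continuous density is bounded below on some cube. In both cases $\phi$ is smooth and each $g$ is analytic (for the Gaussian kernel, see Steinwart and Christmann, 2008, Chapter 4). So zero variance forces $g$ to be constant on $\mathbb R^d$. Functions in the Gaussian space vanish at infinity, and the Fourier features together with the constant function are linearly independent. Hence $g=0$.

(b) Consider the compact set of triples $(\mathbf s,\mathbf t,\mathbf u)$ with $\|\mathbf u\|=1$ and $\mathbf s-\mathbf t=\|\mathbf s-\mathbf t\|\mathbf u$. On this set, define

$$\bar g=\int_0^1D\mu(\mathbf t+a(\mathbf s-\mathbf t))\,\mathbf u\,da,$$

so that $\mu(\mathbf s)-\mu(\mathbf t)=\|\mathbf s-\mathbf t\|\bar g$. The map $\bar g$ is continuous. It is nonzero for $\mathbf s\neq\mathbf t$ because $\mu$ is injective, and for $\mathbf s=\mathbf t$ because $D\mu$ is injective. Thus $\|\bar g\|$ and $\operatorname{Var}_{\mathbb Q}(\bar g)/\|\bar g\|^2$ have positive minima. Adding a compact index leaves the argument unchanged.

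(c) Take $\sigma^2$ to be the smallest eigenvalue of the covariance of $\phi$. Divide $\mathcal S\times\mathcal S$ into finitely many polytopes on which both $\|\mathbf s-\mathbf t\|_1$ and $\|\mu(\mathbf s)-\mu(\mathbf t)\|_1$ are affine. These two functions have the same zeros. So the first is at most a constant times the second at the finitely many vertices, and convex combinations extend this inequality to all points. ∎

**Lemma B.2.** *Let $\mathcal S$ be compact. Assumption 3 holds in each of the following cases.*

*(a) $q(\theta\mid\mathbf s)\propto\pi(\theta)e^{-\Phi_{\mathbf s}(\theta)}$, where $\pi$ is a prior density, $0\le\Phi_{\mathbf s}<\infty$ and $|\Phi_{\mathbf s}(\theta)-\Phi_{\mathbf t}(\theta)|\le h(\theta)\|\mathbf s-\mathbf t\|$, with $\int h^2\pi<\infty$ and $\sup_\theta(1+h)\pi<\infty$.*

*(b) $q$ is a finite Gaussian mixture whose positive weights, means and positive definite covariances are Lipschitz in $\mathbf s$.*

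*Proof.* (a) Put $D=\Phi_{\mathbf t}-\Phi_{\mathbf s}$. For $a\in[0,1]$, let $q_a=\pi e^{-\Phi_{\mathbf s}-aD}/Z(a)$, where $Z(a)$ normalizes the density. For a fixed $\mathbf s_0\in\mathcal S$,

$$Z(a)\ge Z_*:=\int\pi\,e^{-\Phi_{\mathbf s_0}-h\operatorname{diam}\mathcal S}>0,$$

so $q_a\le\pi/Z_*$. Dominated convergence gives $(\log Z)'=-\mathbb E_{q_a}D$ and $(\log Z)''=\operatorname{Var}_{q_a}(D)$. By Taylor's formula,

$$\mathrm{KL}[q_0,q_1]=\int_0^1(1-a)\operatorname{Var}_{q_a}(D)\,da\le\frac{\int h^2\pi}{2Z_*}\|\mathbf s-\mathbf t\|^2.$$

Also,

$$|\partial_aq_a|=q_a|D-\mathbb E_{q_a}D|\le\frac\pi{Z_*}\Big(h+\frac{\int h\pi}{Z_*}\Big)\|\mathbf s-\mathbf t\|.$$

The coefficient of $\|\mathbf s-\mathbf t\|$ is bounded in $\theta$, and integrating over $a$ gives the density bound.

(b) The mixture parameters lie in a compact convex subset of their domain. On this set, the derivatives of the density with respect to the parameters are bounded uniformly in $\theta$, which gives $L_2$. The KL divergence between two mixtures is at most that between the joint laws of the component label and $\theta$. The latter is smooth in the two parameter vectors, and it vanishes together with its gradient when they coincide. It is therefore at most a constant times their squared distance, which gives $L_1$. ∎
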